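# Technical Note—Interaction Order and the Minimax Savings from Randomized Finite Differences in Strongly Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a smooth, $m$-strongly convex function of $d$ variables from $n$ measurements with conditionally zero-mean noise of variance at most $\sigma^2$. Suppose the objective is a sum of components $F_r$, where $F_r$ contains interactions among at most $r$ variables at a time and has third partial derivatives bounded by $L_r$ on $\mathbb R^d$. For all sufficiently large $n$, we show that the minimax mean squared error over all algorithms is within absolute constant factors of $dm^{-2}(\Lambda\sigma^2/n)^{2/3}$, where $\Lambda=\sum_r\min\{r^2,d\}L_r$. For coordinatewise finite differences, the same formula holds with $d$ in place of $\min\{r^2,d\}$. Thus, at interaction order $r\le\sqrt d$, the best possible worst-case saving over the Kiefer–Wolfowitz algorithm is of order $d/r^2$, and beyond $\sqrt d$ it is only a constant factor. The saving is attained without knowing which variables interact.

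**Keywords:** stochastic approximation • minimax rate • finite differences • simultaneous perturbation • partial separability

## 1. Introduction

Gradient search on a noisy black-box function can perturb the $d$ variables one at a time, as in the Kiefer and Wolfowitz (1952) (KW) algorithm, or all at once, as in random direction methods and the simultaneous perturbation stochastic approximation (SPSA) of Spall (1992). The second approach uses $d$ times fewer measurements per iteration, but whether it reduces the total cost has been questioned (Berahas et al. 2022, Scheinberg 2022). Assuming bounded third partial derivatives, Hu and Fu (2024) obtain a bias bound for random directions that is of order $d$ times that of KW, which cancels the saving once both methods are tuned. They also point out that the excess bias disappears when all mixed third derivatives vanish. Their comparison rests on upper bounds for particular estimators, and it leaves open how much interaction among the variables randomization can tolerate.

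In this note we answer that question for smooth, strongly convex objectives with globally bounded third partial derivatives. For large budgets, the minimax saving over coordinatewise differences is, up to absolute constants, $d$ divided by the mean of $\min\{r^2,d\}$. The mean is taken over interaction orders $r$, weighted by their third-derivative bounds. A saving of order $d$ therefore survives even if every pair of variables interacts, whereas interactions of order $\sqrt d$ are already as hard as unrestricted ones.

The result has three ingredients. The first is a lower bound for all adaptive algorithms. The second is a two-measurement estimator whose mean equals the KW difference vector exactly on every function of a given interaction order. The third is a bias inequality for extrapolated random directions that holds for all orders simultaneously.

The closest earlier result is that of Akhavan and Tsybakov (2025), who find the minimax rate $dn^{-(\beta-1)/\beta}$ for additive objectives ($r=1$) of smoothness $\beta$. Without structural assumptions, Yu et al. (2024) obtain the rate $dn^{-2/3}$ when the Hessian is Lipschitz in Frobenius norm. For the operator norm the rate is $d^{4/3}n^{-2/3}$, by the upper bound of Akhavan et al. (2024) and the lower bound of Zhang et al. (2026). Both conditions are stronger than a bound on individual partial derivatives. Lam et al. (2021) give minimax bounds for gradient estimation, with gaps that are polynomial in $d$. Sums of low-dimensional terms are classical in deterministic optimization (Griewank and Toint 1982), but we know of no earlier minimax rate for noisy optimization with overlapping interactions.

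Section 2 describes the setting. Section 3 states the main result and proves the lower bounds, Section 4 gives the matching algorithms, and Section 5 offers conclusions.

## 2. Problem Setting

We seek the minimizer $\theta^*$ of $F:\mathbb R^d\to\mathbb R$ over a compact convex set $\Theta$ of diameter $D$ that contains the origin in its interior. Write $G=\nabla F$ and $H=\nabla^2F$. Let $\|\cdot\|$ be the Euclidean norm, $\|\cdot\|_\infty$ the supremum norm of a function on $\mathbb R^d$, and $e_i$ the $i$th unit vector.

A function $f$ has *(interaction) order at most $r$* if it is a finite sum of functions that each depend on at most $r$ coordinates. Equivalently, all of its mixed differences in $r+1$ distinct coordinates vanish. Necessity is clear, and sufficiency follows from the identity
$$f(x)=\sum_{S\subseteq\{1,\dots,d\}}\sum_{T\subseteq S}(-1)^{|S|-|T|}f(x_T),$$
where $x_T$ is $x$ with the coordinates outside $T$ set to zero. In particular, the property is preserved by linear combinations, translations, and averages of translates.

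**Assumption A1** (Strong Convexity and Smoothness). *There are constants $0<m<M$ such that $mI\preceq H(\theta)\preceq MI$ on $\mathbb R^d$, and the unconstrained minimizer $\theta^*$ lies in $\Theta$.*

**Assumption A2** (Interaction Profile). *$F=\sum_{r=1}^dF_r$, where $F_r$ is three times continuously differentiable, has order at most $r$, and has all third partial derivatives bounded in absolute value by $L_r\ge0$ on $\mathbb R^d$.*

**Assumption A3** (Noise). *A measurement at $x$ returns $y(x)=F(x)+\varepsilon$. Given $x$, all earlier measurements, and all randomization used so far, $\varepsilon$ has mean zero and variance at most $\sigma^2$, where $\sigma>0$.*

Every $F$ with bounded continuous third partial derivatives satisfies A2 with $F_d=F$. The bound $L_r$ applies to $F_r$ as a whole, and nothing is assumed about the number of its terms or how they overlap. Define
$$s_r=\min\{r^2,d\},\qquad L=\sum_rL_r,\qquad \Lambda=\sum_rs_rL_r,$$
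and assume $L>0$.

An algorithm takes at most $n$ measurements anywhere in $\mathbb R^d$, adaptively and possibly at random, and returns an estimate $\hat\theta$. It may use the constants in the assumptions. Let
$$\mathcal R_n=\inf_{\text{algorithms}}\ \sup E\|\hat\theta-\theta^*\|^2,$$
where the supremum is over objectives and noise satisfying A1–A3.

A *coordinate-difference algorithm* takes measurements in pairs, at two points that differ in one coordinate, and uses only the difference of the two values. KW with any step- and perturbation-sizes is an example. Let $\mathcal R_n^{\rm FD}$ be the minimax error over these algorithms.

Throughout, $C$ denotes an absolute constant whose value may change from line to line.

## 3. Minimax Convergence Rate Analysis

**Theorem 1** (Minimax Rates). *Under Assumptions A1–A3, there is an $n_0$, depending on $d,m,M,\sigma,\Theta$, and $L_1,\dots,L_d$, such that for all $n\ge n_0$,*
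$$\frac1C\,\frac d{m^2}\Big(\frac{\Lambda\sigma^2}n\Big)^{2/3}\le\mathcal R_n\le C\,\frac d{m^2}\Big(\frac{\Lambda\sigma^2}n\Big)^{2/3},\tag{1}$$
$$\frac1C\,\frac d{m^2}\Big(\frac{dL\sigma^2}n\Big)^{2/3}\le\mathcal R^{\rm FD}_n\le C\,\frac d{m^2}\Big(\frac{dL\sigma^2}n\Big)^{2/3}.\tag{2}$$

**Proof.** The upper bounds in (2) and (1) follow from Theorems 2 and 3, respectively. For the lower bounds, take i.i.d. $N(0,\sigma^2)$ noise. We use Assouad's method (see Tsybakov 2009) and sum the information over coordinates, as do Shamir (2013) and Zhang et al. (2026). Write $x^{(i)}$ for $x$ with the sign of its $i$th coordinate reversed.

*Reduction to testing.* Put $\mu_0=\min\{m,(M-m)/2\}$ and $\mu=m+\mu_0$. Let $\Psi$ be smooth and invariant under permutations of the coordinates, with
$$\partial_i\Psi(0)=\gamma>0,\qquad \sup_x\sum_j|\partial_i\partial_j\Psi(x)|\le\mu_0,\qquad[-\gamma/m,\gamma/m]^d\subseteq\Theta.\tag{3}$$
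For $\omega\in\{-1,1\}^d$, define
$$F_\omega(\theta)=\tfrac\mu2\|\theta\|^2-\Psi(\omega_1\theta_1,\dots,\omega_d\theta_d).$$
By (3), the eigenvalues of its Hessian lie in $[m,M]$. By symmetry and uniqueness, its minimizer is $t\omega$ for a scalar $t$ that does not depend on $\omega$. The first-order condition and (3) give $|\mu t-\gamma|\le\mu_0|t|$, so $\gamma/(3m)\le t\le\gamma/m$. Hence A1 holds.

Let $\mathbb P_\omega$ be the law of the algorithm's randomization and observations under $F_\omega$. Suppose that the Kullback–Leibler divergences satisfy
$$\sum_i{\rm KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^{(i)}})\le d/2\quad\text{for every }\omega.\tag{4}$$
By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_\omega$ and $\mathbb P_{\omega^{(i)}}$ is at most $1/2$ on average over $i$. The two error probabilities of a test sum to at least one minus this distance. Thus, for uniformly distributed $\omega$, the expected number of coordinates at which the sign of $\hat\theta_i$ differs from $\omega_i$ is at least $d/4$. Each such coordinate contributes at least $t^2$ to the squared error, so
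$$\max_\omega E_\omega\|\hat\theta-t\omega\|^2\ge\frac{d\gamma^2}{36m^2}.\tag{5}$$

To verify (4) we use the chain rule for divergence. An observation with Gaussian noise of variance $v$, whose mean differs by $a$ under the two hypotheses, contributes $E_\omega[a^2]/(2v)$.

*Coordinate differences.* Take $\Psi(x)=Lc^3\sum_i\sin(x_i/c)$ with $c^6=d\sigma^2/(4nL^2)$. Then (3) holds for large $n$ with $\gamma=Lc^2$. Assumption A2 holds if we assign the fraction $L_r/L$ of the term in $\Psi$ to $F_r$ and the quadratic to $F_1$.

The mean of a difference along coordinate $i$ depends on $\omega$ only through $\omega_i$, and it changes by at most $4Lc^3$ when that sign is reversed. There are at most $n/2$ differences, each with variance $2\sigma^2$. The sum in (4) is therefore at most $2nL^2c^6/\sigma^2=d/2$, and (5) gives the lower bound in (2).

*Arbitrary algorithms.* We need a function of low order that is smooth on a long scale in each coordinate, yet reveals little about $\omega$ at any point. The following lemma, proved in the appendix, supplies one.

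**Lemma 1.** *For each integer $\beta\ge3$ there is a constant $C_\beta\ge1$ with the following property. For all integers $r,d$ with $1\le r\le\sqrt d$, there is a smooth permutation-invariant function $h_r:\mathbb R^d\to\mathbb R$ of order at most $r$ such that, for all $i$ and $x$:*

(a) *$\partial_ih_r(0)=1$;*

(b) *every partial derivative of order $\beta$ is bounded in absolute value by $C_\beta r^{1-\beta}$;*

(c) *$\sum_j|\partial_i\partial_jh_r(x)|\le C_\beta r$;*

(d) *$\sum_j\big(h_r(x)-h_r(x^{(j)})\big)^2\le C_\beta^2d$.*

Set
$$c=\Big(\frac{\sigma}{\Lambda\sqrt n}\Big)^{1/3},\qquad\delta=\Lambda c^2=\frac\sigma{c\sqrt n}=\Big(\frac{\Lambda\sigma^2}n\Big)^{1/3}.\tag{6}$$
Let $\rho_r=\min\{r,\lfloor\sqrt d\rfloor\}$, so that $s_r/4\le\rho_r^2\le s_r$. With $\beta=3$, define
$$\Psi(x)=\sum_r\gamma_r\,c\,h_{\rho_r}(x/c),\qquad\gamma_r=L_r\rho_r^2c^2/C_3.$$
By (b), the $r$th summand has third partial derivatives bounded by $L_r$, so A2 holds. By (a), $\gamma=\sum_r\gamma_r$, which lies between $\delta/(4C_3)$ and $\delta/C_3$. By (c), condition (3) holds whenever
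$$c\sum_rs_r^{3/2}L_r\le\mu_0\quad\text{and}\quad[-\delta/m,\delta/m]^d\subseteq\Theta,\tag{7}$$
and hence for all large $n$.

Finally, (d) and the triangle inequality in $\mathbb R^d$ give, at every point $x$,
$$\sum_i\big(F_\omega(x)-F_{\omega^{(i)}}(x)\big)^2\le(C_3\gamma c)^2d\le\frac{\sigma^2d}n.$$
This implies (4), and (5) gives the lower bound in (1). □

By Theorem 1, for every sufficiently small target error, the best coordinate-difference algorithm needs $dL/\Lambda$ times as many measurements as the best algorithm, up to an absolute constant factor.

## 4. Finite-Difference-Based Algorithms Attaining the Rate

All of our algorithms use the recursion
$$\theta_{k+1}=\Pi_\Theta(\theta_k-a_kg_k),\qquad a_k=\frac2{m(k+1)},\qquad\theta_1\in\Theta,\tag{8}$$
where $\Pi_\Theta$ is the Euclidean projection and $g_k$ is a gradient estimate. Let $\mathcal F_k$ be the history before iteration $k$. We record a standard bound in the form we need.

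**Lemma 2.** *Let A1 hold. Suppose that for all $k$, $E\|g_k\|^2\le V$ and*
$$\|E[g_k|\mathcal F_k]-G(\theta_k)\|\le B+\tfrac m4\|\theta_k-\theta^*\|$$
*for a random variable $B\ge0$. Then for $K\ge1$,*
$$E\|\theta_{K+1}-\theta^*\|^2\le\frac{2E[B^2]}{m^2}+\frac{4V}{m^2(K+1)}.$$

**Proof.** Let $\eta_k=\theta_k-\theta^*$ and $x_k=E\|\eta_k\|^2$. The projection is nonexpansive, $\eta_k^TG(\theta_k)\ge m\|\eta_k\|^2$, and $2B\|\eta_k\|\le m\|\eta_k\|^2/2+2B^2/m$. Hence
$$x_{k+1}\le(1-ma_k)x_k+2a_kE[B^2]/m+a_k^2V.$$
Multiplying by $k(k+1)$ gives $k(k+1)x_{k+1}\le(k-1)kx_k+4(kE[B^2]+V)/m^2$. Sum over $k\le K$. □

### 4.1. Thinned Simultaneous Perturbation

The KW estimator uses $2d$ measurements to estimate the vector $D_cF(\theta)$ with components
$$[D_cF(\theta)]_i=\frac{F(\theta+ce_i)-F(\theta-ce_i)}{2c}.$$
If $F$ has order at most $r$, two measurements suffice to estimate the same vector without bias. We perturb each coordinate with probability $p$ and extrapolate to $p=0$. Polynomial extrapolation in a Bernoulli probability is used by Cortez et al. (2022) for network experiments, and Chebyshev extrapolation designs go back to Hoel and Levine (1964).

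Let $N=2r-1$. For $l=1,\dots,r$, define
$$p_l=\sin^2\frac{(2l-1)\pi}{2N},\qquad\lambda_l=\prod_{j\ne l}\frac{p_j}{p_j-p_l},\qquad w_l=\frac{|\lambda_l|}{N\sqrt{p_l}}.$$
Draw $l$ with probability $w_l$. Then draw $\Delta$ with independent components, each equal to $0$ with probability $1-p_l$ and to $\pm1$ with probability $p_l/2$ each. The estimator is
$$g_k=(-1)^{l-1}\frac N{\sqrt{p_l}}\cdot\frac{y(\theta_k+c\Delta)-y(\theta_k-c\Delta)}{2c}\,\Delta.\tag{9}$$

For $r=1$ this is SPSA. For $r=2$ it uses $p=1/4$ and multiplier $6$ with probability $8/9$, and $p=1$ and multiplier $-3$ with probability $1/9$.

**Theorem 2** (Known Order). *Let $F$ have order at most $r$ and let A3 hold. Then $\sum_lw_l=1$, and (9) satisfies $E[g_k|\mathcal F_k]=D_cF(\theta_k)$ for every $c>0$.*

*Suppose also that A1 holds and that $F\in C^3$ with $\|\partial_i^3F\|_\infty\le L$ for all $i$. Put $s=(2r-1)^2$ and $c=(36s\sigma^2/(nL^2))^{1/6}$. Then $K=\lfloor n/2\rfloor\ge1$ iterations of (8) give*
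$$E\|\theta_{K+1}-\theta^*\|^2\le\frac d{m^2}\left[2\Big(\frac{sL\sigma^2}n\Big)^{2/3}+\frac{16sM^2(D+c\sqrt d)^2}n\right].\tag{10}$$
*The KW estimator, with $s=d$ and $K=\lfloor n/(2d)\rfloor\ge1$, satisfies (10) whatever the order of $F$.*

**Proof.** Lagrange interpolation gives $Q(0)=\sum_l\lambda_lQ(p_l)$ for every polynomial $Q$ of degree at most $r-1$. The nodes increase, so $\lambda_l$ has sign $(-1)^{l-1}$. Apply the identity to the polynomial defined by $Q(\sin^2\phi)=\sin(N\phi)/\sin\phi$. It has degree $r-1$, with $Q(0)=N$ and $Q(p_l)=(-1)^{l-1}/\sqrt{p_l}$. This proves $\sum_lw_l=1$.

Let $E_p$ denote expectation over $\Delta$ with perturbation probability $p$, and put
$$Q_i(p)=E_p\big[D_cF(\theta_k+c(\Delta-\Delta_ie_i))\big]_i.$$
A term of $F$ that does not involve coordinate $i$ contributes nothing to $Q_i$. Any other term involves at most $r-1$ further coordinates, which are independent and have laws affine in $p$. Thus $Q_i$ is a polynomial of degree at most $r-1$, and $Q_i(0)=[D_cF(\theta_k)]_i$.

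By symmetry of $\Delta$ and conditioning on $\Delta_i$,
$$E_p\Big[\frac{F(\theta_k+c\Delta)-F(\theta_k-c\Delta)}{2c}\Delta_i\Big]=\frac1cE_p[F(\theta_k+c\Delta)\Delta_i]=pQ_i(p).$$
The $i$th component of (9) therefore has conditional mean $\sum_l\lambda_lQ_i(p_l)=Q_i(0)$.

For the second moment, let $\Gamma=M(D+c\sqrt d)$, which bounds $\|G\|$ within distance $c\sqrt d$ of $\Theta$. Condition on $\mathcal F_k$, $l$, and the support of $\Delta$, and write $\psi(\Delta)=F(\theta_k+c\Delta)$. By convexity, $\psi(\Delta)-\psi(\Delta^{(j)})\le2c|G_j(\theta_k+c\Delta)|$. The Efron–Stein inequality (see Boucheron et al. 2013) then gives
$${\rm Var}\,\psi\le\tfrac12\sum_jE\big[(\psi(\Delta)-\psi(\Delta^{(j)}))_+^2\big]\le2c^2\Gamma^2.$$
The second moment of the odd part of $\psi$ is at most this variance. The noise adds at most $\sigma^2/(2c^2)$ to the second moment of the difference quotient, and $E[\|\Delta\|^2|l]=dp_l$. Hence
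$$E\|g_k\|^2\le N^2d\Big(\frac{\sigma^2}{2c^2}+2\Gamma^2\Big).\tag{11}$$
For KW, each noiseless difference quotient is at most $\Gamma$ in absolute value, so (11) holds with $N^2$ replaced by $1$.

In both cases, Taylor's theorem bounds the norm of the bias by $\sqrt dLc^2/6$. Lemma 2 gives the bound
$$\frac d{m^2}\Big[\frac{L^2c^4}{18}+\frac{4s\sigma^2}{nc^2}+\frac{16s\Gamma^2}n\Big],$$
and substituting $c$ yields (10). □

Because (9) reproduces central differences exactly, it can also be used in the higher-order schemes of Fabian (1967).

**Corollary 1** (Higher Smoothness). *Fix integers $\beta\ge3$ and $1\le r\le d$. Keep A1 and A3, and replace A2 by the assumption that $F\in C^\beta$ has order at most $r$ and all partial derivatives of order $\beta$ bounded by $L$ on $\mathbb R^d$. For all sufficiently large $n$, the minimax mean squared error is within factors depending only on $\beta$ of*
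$$\frac d{m^2}L^{2/\beta}\Big(\frac{\min\{r^2,d\}\,\sigma^2}n\Big)^{(\beta-1)/\beta}.$$

**Proof.** Let $q=\lfloor\beta/2\rfloor$, and let $v_1,\dots,v_q$ solve the Vandermonde system $\sum_jv_jj^{2l}=\mathbf 1\{l=0\}$ for $0\le l<q$. By Taylor's theorem, each component of $\sum_jv_jD_{jc}F-G$ is $O_\beta(Lc^{\beta-1})$. Estimate each $D_{jc}F$ by (9) if $(2r-1)^2\le d$, and by KW otherwise. For small $c$, (11) and Lemma 2 give the error
$$O_\beta\Big(\frac d{m^2}\Big[L^2c^{2\beta-2}+\frac{s_r\sigma^2}{nc^2}\Big]\Big).$$
Taking $c^{2\beta}=s_r\sigma^2/(nL^2)$ proves the upper bound.

For the lower bound, take $\Psi(x)=\gamma c\,h_{\rho_r}(x/c)$, where $\gamma=L(\rho_rc)^{\beta-1}/C_\beta$ and $c$ solves $C_\beta\gamma c=\sigma/\sqrt n$. Lemma 1 gives the derivative bound and (4). The sums in (3) are at most $L\rho_r^\beta c^{\beta-2}$, so (3) holds for large $n$. Because $(C_\beta\gamma)^2=L^{2/\beta}(\rho_r^2\sigma^2/n)^{(\beta-1)/\beta}$, the claim follows from (5). □

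### 4.2. Extrapolated Random Directions

For a general profile, we need one estimator that treats all orders correctly at once. Let $u$ be a standard normal vector, drawn afresh for each use, and define
$$g^{\rm RD}_c(\theta)=\frac{y(\theta+cu)-y(\theta-cu)}{2c}\,u,\qquad\bar g_c=2g^{\rm RD}_c-g^{\rm RD}_{\sqrt2c}.$$
The Richardson extrapolation $\bar g_c$ uses four measurements.

Write $P_tf(x)=E[f(x+\sqrt t\,u)]$. Gaussian integration by parts shows that $g_c^{\rm RD}$ has mean $\nabla P_{c^2}F$. Since $P_{2t}=P_t^2$, the bias of $\bar g_c$ is
$$b_c=-\nabla(P_{c^2}-I)^2F.$$
We bound it in the norm $|v|_*=\big(d^{-1}\sum_i|v_i|^{3/2}\big)^{2/3}$, which satisfies $\|v\|\le d^{2/3}|v|_*$. Part (a) of the next lemma is the argument by which Nisan and Szegedy (1994) bound the sensitivity of a Boolean function by its degree.

**Lemma 3.** *Let $f$ be bounded and of order at most $r$, and let $x\in\mathbb R^d$.*

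(a) *For all real $t_1,\dots,t_d$, $\ \sum_i|f(x+t_ie_i)-f(x)|\le4s_r\|f\|_\infty$.*

(b) *If $f\in C^3$ and $\|\partial_i^3f\|_\infty\le\ell$ for all $i$, then $\sum_i|\partial_if(x)|^{3/2}\le5s_r\sqrt\ell\,\|f\|_\infty$.*

**Proof.** Given a set $S$ of coordinates, shift each $i\in S$ by $t_i$ independently with probability $p$. The expected value of $f$ is a polynomial $Q(p)$ of degree at most $r$, with $Q'(0)=\sum_{i\in S}(f(x+t_ie_i)-f(x))$. Markov's inequality for polynomials gives $|Q'(0)|\le2r^2\max_{[0,1]}|Q|\le2r^2\|f\|_\infty$. Apply this separately to the positive and the negative increments. Together with the trivial bound $2d\|f\|_\infty$, this proves (a).

For (b), we may assume $\ell>0$. Take $t_i=(3|\partial_if(x)|/\ell)^{1/2}$. By Taylor's theorem,
$$|f(x+t_ie_i)-f(x-t_ie_i)|\ge2t_i|\partial_if(x)|-\ell t_i^3/3=\sqrt{3/\ell}\,|\partial_if(x)|^{3/2}.$$
By (a), the left-hand sides sum to at most $8s_r\|f\|_\infty$, and $8/\sqrt3<5$. □

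**Lemma 4.** *Under A2, $|b_c(\theta)|_*\le16\Lambda c^2$ for all $\theta$ and $c>0$. Moreover, $b_c$ is Lipschitz in the Euclidean norm with constant $2d^2Lc$.*

**Proof.** By the triangle inequality, it suffices to prove the first claim for a single component $f=F_r$. Write $s=s_r$ and $\ell=L_r$. Let $\mathcal L$ be the Laplacian, and let
$$\mathcal L_af(x)=a^{-2}\sum_j[f(x+ae_j)-2f(x)+f(x-ae_j)].$$
Taylor's theorem and Lemma 3(a) give
$$\|(\mathcal L-\mathcal L_a)f\|_\infty\le d\ell a/3,\qquad\|\mathcal L_a\psi\|_\infty\le8s\|\psi\|_\infty/a^2\tag{12}$$
for every bounded $\psi$ of order at most $r$. Consequently,
$$\|(\mathcal L_a^2-\mathcal L_{2a}^2)f\|_\infty=\|(\mathcal L_a+\mathcal L_{2a})(\mathcal L_a-\mathcal L_{2a})f\|_\infty\le10sd\ell/a.$$
A fourth difference of $f$ with coordinate steps of length $a$ is at most $2\ell a^3$ in absolute value. Thus $\|\mathcal L_a^2f\|_\infty\le2d^2\ell/a\to0$ as $a\to\infty$. Telescoping over $a,2a,4a,\dots$ yields
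$$\|\mathcal L_a^2f\|_\infty\le20sd\ell/a.\tag{13}$$

Now set $t=c^2$ and $a=c\sqrt s$. Because $f$ and its derivatives up to order three grow at most polynomially, the heat equation gives
$$(P_t-I)f=\tfrac t2\bar P\mathcal Lf,\qquad\bar P=t^{-1}\int_0^tP_\tau\,d\tau.$$
Let $\mathcal A=\frac t2\bar P\mathcal L_a$ and $\psi=(P_t-I-\mathcal A)f$. Then $\psi$ has order at most $r$. The operators $P_t$ and $\bar P$ do not increase the supremum norm, so (12) and (13) give
$$\|\psi\|_\infty\le\tfrac16d\ell\sqrt s\,c^3,\qquad\|\mathcal A\psi\|_\infty\le4\|\psi\|_\infty,\qquad\|\mathcal A^2f\|_\infty\le5d\ell\sqrt s\,c^3.$$

Since $\mathcal A$ commutes with $P_t$,
$$(P_t-I)^2f=(P_t-I+\mathcal A)\psi+\mathcal A^2f.$$
This function is therefore bounded by $6d\ell\sqrt s\,c^3$. It has order at most $r$, and its third partial derivatives are bounded by $4\ell$. Lemma 3(b) gives
$$\sum_i|\partial_i(P_t-I)^2f|^{3/2}\le60\,d\,(s\ell c^2)^{3/2},$$
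and $60^{2/3}<16$ proves the first claim.

For the second claim, each entry of $(P_t-I)H$ is bounded by $Lc\,E\sum_j|u_j|\le dLc$. Each entry of the Jacobian $-(P_t-I)^2H$ is therefore bounded by $2dLc$, and its operator norm is at most $2d^2Lc$. □

Lemma 4 still allows a few coordinates of the bias to be large. We estimate and remove them by soft thresholding, in the manner of Donoho and Johnstone (1994). Let $S_\tau(x)={\rm sign}(x)(|x|-\tau)_+$, applied componentwise. Take $c$ and $\delta$ from (6), let $J$ be the least positive integer with $4^J\ge d^{1/6}$, and put
$$c_j=2^{-j}c,\qquad\tau_j=16^j\delta,\qquad n_j=\lfloor2^{-j}n/72\rfloor.$$

The algorithm has three stages, each using at most $n/3$ measurements.

1. Run (8) for $\lfloor n/12\rfloor$ iterations with $g_k=\bar g_c(\theta_k)$. Call the result $\tilde\theta$.
2. For $j=1,\dots,J$, form three batch means, each from $n_j$ replications of $\bar g_{c_{j-1}}(\tilde\theta)-\bar g_{c_j}(\tilde\theta)$. Let $Y_j$ be their componentwise median, and set $\hat b=\sum_jS_{\tau_j}(Y_j)$.
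3. Run (8) afresh for $\lfloor n/12\rfloor$ iterations with $g_k=\bar g_c(\theta_k)-\hat b$. Return the last iterate $\hat\theta$.

**Theorem 3** (General Profiles). *Let A1–A3 hold, and let $n$ be large enough that*
$$n\ge144d,\qquad8d^{13/6}Lc\le m,\qquad4c^2M^2E\big[(D+2c\|u\|)^2\|u\|^2u_1^2\big]\le\sigma^2.\tag{14}$$
*Then $E\|\hat\theta-\theta^*\|^2\le Cdm^{-2}(\Lambda\sigma^2/n)^{2/3}$.*

**Proof.** For $\theta\in\Theta$, the noiseless difference quotient in $g^{\rm RD}_{c'}(\theta)$ is at most $M(D+c'\|u\|)\|u\|$ in absolute value. By (14), for $c'\le\sqrt2c$, each component of $g^{\rm RD}_{c'}$ has conditional second moment at most $\sigma^2/c'^2$. For $c'\le c$, each component of $\bar g_{c'}$ thus has conditional second moment at most $9\sigma^2/c'^2$.

*Stage 1.* Lemma 2 applies with $B=16d^{2/3}\delta$ and $V=9dn\delta^2$, so
$$E\|\tilde\theta-\theta^*\|^2\le Cd^{4/3}\delta^2/m^2.\tag{15}$$

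*Stage 2.* Condition on the first stage. Given its past, each replication at level $j$ has mean $v_j=b_{c_{j-1}}(\tilde\theta)-b_{c_j}(\tilde\theta)$. By Lemma 4, $|v_j|_*\le80\cdot4^{-j}\delta$. Since $2^J\le2d$, we have $n_j\ge2^{-j}n/144$. Given the history before a batch, each component of its mean therefore has variance at most
$$\frac{25\sigma^2}{c_j^2n_j}\le3600\cdot8^j\delta^2=:\nu_j^2.$$

Fix a component, let $v$ be that component of $v_j$, and let $v+Z$ be that component of $Y_j$. If $|Z|>x$, then two of the three batch means deviate from $v$ by more than $x$. Chebyshev's inequality and successive conditioning give $P(|Z|>x)\le3\nu_j^4/x^4$. Hence
$$E(|Z|-\tau_j)_+^2\le\int_{\tau_j}^\infty2(x-\tau_j)\frac{3\nu_j^4}{x^4}\,dx=\frac{\nu_j^4}{\tau_j^2}.$$

If $|Z|\le\tau$, then $S_\tau(v+Z)$ lies between $0$ and $v$ and is within $2\tau$ of $v$. Because $S_\tau$ is 1-Lipschitz, it follows for every $Z$ that
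$$|S_\tau(v+Z)-v|\le\min\{|v|,2\tau\}+(|Z|-\tau)_+.$$
Using $\min\{|v|,2\tau\}^2\le\sqrt{2\tau}\,|v|^{3/2}$ and summing over components,
$$E\|S_{\tau_j}(Y_j)-v_j\|^2\le2d\Big(\sqrt{2\tau_j}\,|v_j|_*^{3/2}+\frac{\nu_j^4}{\tau_j^2}\Big)\le C\,2^{-j}d\delta^2.$$
We have $b_c(\tilde\theta)=\sum_jv_j+b_{c_J}(\tilde\theta)$, and $\|b_{c_J}(\tilde\theta)\|\le16d^{2/3}4^{-J}\delta\le16\sqrt d\,\delta$. Minkowski's inequality gives
$$E\|\hat b-b_c(\tilde\theta)\|^2\le Cd\delta^2.\tag{16}$$

*Stage 3.* The bias is now $b_c(\theta_k)-\hat b$. By Lemma 4 and (14), $b_c$ has Lipschitz constant at most $m/(4d^{1/6})$. The bias condition of Lemma 2 thus holds with
$$B=\|\hat b-b_c(\tilde\theta)\|+\frac m{4d^{1/6}}\|\tilde\theta-\theta^*\|.$$
By (15) and (16), $E[B^2]\le Cd\delta^2$. By (16) and Lemma 4, $E\|\hat b\|^2\le Cd^{4/3}\delta^2$, so
$$E\|g_k\|^2\le18dn\delta^2+2E\|\hat b\|^2\le Cdn\delta^2.$$
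Lemma 2 completes the proof. □

### 4.3. Observations

(i) For objectives of order at most $r$, the minimax saving is of order $\max\{d/r^2,1\}$. With arbitrary pairwise interactions, the bound (10) for the estimator (9) equals the bound for KW with $d/9$ times as many measurements. For $r\ge\sqrt d$, KW is minimax up to a constant. In that range, the negative conclusion of Hu and Fu (2024) extends, up to constants and for large budgets, to all algorithms.

(ii) Interactions of every order may be present. Suppose $L_r$ is proportional to $r^{-\nu}$ for a fixed $\nu$. As $d$ grows, the saving $dL/\Lambda$ is of order $d$ for $\nu>3$, $d/\log d$ for $\nu=3$, $d^{(\nu-1)/2}$ for $1<\nu<3$, and $1$ for $\nu\le1$. The three-stage algorithm attains these savings while using the profile only through $\Lambda$.

(iii) For a single order $r\le\sqrt d$, the matching bounds do not need the conditions (14). Let $\Theta$ be the unit ball and fix $m,M,\sigma,L$. Then (7) holds, and the first term in (10) dominates, once $n$ exceeds a constant multiple of $\max\{r^{14},r^2d^{3/2}\}$. The second threshold is the budget at which the rate $d(r^2/n)^{2/3}$ first falls to a constant. For bounded $r$, the bounds therefore match over essentially the whole informative range of budgets.

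(iv) Low order arises naturally in simulation. Suppose each replication has integrable output and reads at most $r$ of the $d$ parameters, possibly chosen adaptively, as in an $r$-step episode under a policy with one parameter per state. Split the expected output according to the set $S$ of parameters read. Each term depends only on the parameters in $S$, so the objective has order at most $r$, and the unbiasedness statement of Theorem 2 applies.

## 5. Conclusions

For smooth, strongly convex objectives with globally bounded third partial derivatives, we have determined the large-budget minimax error for every interaction profile, up to absolute constants. Coordinatewise differences pay a factor $d$ in measurements for every component of the objective. An optimal method pays $\min\{r^2,d\}$ for a component of order $r$, and no adaptive method can pay less. The $d$-fold saving associated with SPSA and the absence of any saving are the two ends of this formula.

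The results are worst-case statements, and the algorithms are tuned using $m$, $\sigma$, and the derivative bounds. The constants and the budget threshold in Theorem 3 are large, so (9) is the practical choice when a small bound on the order is known. We have not determined the minimax error for general profiles at small budgets.

## Appendix. Proof of Lemma 1

The construction was suggested by the quantum mean estimation algorithm of Kothari and O'Donnell (2022), which encodes a real number $y$ as a phase through $(1+\mathrm iy)/(1-\mathrm iy)$ or its conjugate. It also draws on the principle that few queries produce polynomials of low degree (Beals et al. 2001). The proof uses no result from either paper.

*Construction.* For complex $z$ with $|z|<1$ and real $y$, put
$$w=\frac{1-z}{1+z},\qquad\zeta(y)=\frac{1+\mathrm iy}{1-\mathrm iy},\qquad\varphi(y)=\frac{1-z\zeta(y)}{1+z\zeta(y)}=\frac{w-\mathrm iy}{1-\mathrm iwy}.$$
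Direct calculation gives, for $k\ge1$,
$${\rm Re}\,\varphi(y)=\frac{(1+y^2)\,{\rm Re}\,w}{|1-\mathrm iwy|^2}>0,\qquad\varphi^{(k)}(y)=\frac{-\mathrm i(1-w^2)\,k!\,(\mathrm iw)^{k-1}}{(1-\mathrm iwy)^{k+1}},\tag{A.1}$$
$$\varphi(y)-\varphi(-y)=\frac{-2\mathrm i(1-w^2)\,y}{(1-\mathrm iwy)(1+\mathrm iwy)}.\tag{A.2}$$

By (A.1), the function
$$R(x,z)=\Big(\frac1d\sum_j\varphi(x_j)\Big)^{-1}=\sum_{k\ge0}R_k(x)z^k$$
is analytic in $|z|<1$. Its reciprocal is $1+2\sum_{l\ge1}(-z)^lZ_l(x)$, where $Z_l(x)=d^{-1}\sum_j\zeta(x_j)^l$ is additive. Hence $R_k$ is a linear combination of products of at most $k$ of the $Z_l$. It is smooth, permutation invariant, and of order at most $k$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and $0$ outside $(-1,1)$. Set
$$\varrho=1-\frac1{2r},\qquad\chi_k=\chi\Big(\frac k{r+1}\Big),\qquad\mathcal K(t)=\sum_{k\in\mathbb Z}\chi_ke^{-\mathrm ikt}.$$
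Define
$$h(x)=\frac d{r^2}\,{\rm Im}\sum_{k=0}^r\chi_k\varrho^kR_k(x)=\frac d{2\pi r^2}\,{\rm Im}\int_{-\pi}^\pi\mathcal K(t)R(x,\varrho e^{\mathrm it})\,dt.\tag{A.3}$$
The first expression shows that $h$ has order at most $r$.

*Gradient at the origin.* By (A.1),
$$\partial_jR(0,z)=\frac{\mathrm i(1-w^2)}{d\,w^2}=\frac{4\mathrm i}d\,\frac z{(1-z)^2}=\frac{4\mathrm i}d\sum_{k\ge1}kz^k.$$
We have $\varrho^k\ge1/2$ for $k\le r$, and $\chi_k=1$ for $1\le k\le\lfloor(r+1)/2\rfloor$. Therefore
$$\partial_jh(0)=\frac4{r^2}\sum_{k=1}^rk\chi_k\varrho^k\ge\frac14.$$
Thus $h_r=h/\partial_1h(0)$ satisfies (a), and it remains to prove (b)–(d) for $h$.

*Estimates on the circle.* Let $z=\varrho e^{\mathrm it}$ with $|t|\le\pi$, and put $T=1+r|t|$. Clearly $|\mathcal K|\le2r+1$. For each integer $q\ge1$, the coefficients of $(1-e^{-\mathrm it})^q\mathcal K(t)$ are $q$th differences of $(\chi_k)$. At most $2r+1+q$ of them are nonzero, and each is $O_q(r^{-q})$. Since $|1-e^{-\mathrm it}|\ge2|t|/\pi$, we get $|\mathcal K(t)|=O_q(rT^{-q})$ for every $q$. Hence
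$$\int_{-\pi}^\pi|\mathcal K(t)|\,T^q\,dt=O_q(1)\quad\text{for every }q.\tag{A.4}$$

Write $X\lesssim Y$ if $|X|\le C'T^qY$, with $C'$ and $q$ depending only on $\beta$. By (A.4), such bounds pass through the integral in (A.3) at the cost of a constant depending only on $\beta$.

We claim that
$$\frac1{4r}\le{\rm Re}\,w\le|w|\le\frac{2T^2}r.\tag{A.5}$$
The first inequality follows from ${\rm Re}\,w=(1-\varrho^2)/|1+z|^2\ge(1-\varrho)/(1+\varrho)$. For the last, if $|t|\le\pi/2$, then $|1+z|\ge1$ and $|1-z|\le T/r$. If $|t|>\pi/2$, then $|w|\le4r$ and $T^2\ge2r^2$.

By (A.5),
$$|1-\mathrm iwy|\ge|y|\,{\rm Re}\,w\ge\frac{|y|}{4r},\qquad|1-\mathrm iwy|=|w|\,|w^{-1}-\mathrm iy|\ge\frac{{\rm Re}\,w}{|w|}\ge\frac1{8T^2}.$$
Together with the triangle inequality, these give
$$\frac{1+|y|/r}{12T^2}\le|1-\mathrm iwy|\le2T^2(1+|y|/r).$$

Define
$$U(x)=\frac1d\sum_j\frac{1+x_j^2}{(1+|x_j|/r)^2}\ge\frac12.$$
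Substituting the preceding bounds in (A.1) and (A.2), and using $|1/R|\ge{\rm Re}(1/R)$, we obtain for $1\le k\le\beta$
$$R\lesssim\frac r{U(x)}\le2r,\qquad\varphi^{(k)}\lesssim r^{1-k},\qquad\varphi(y)-\varphi(-y)\lesssim\frac{|y|}{1+|y|/r}.\tag{A.6}$$

*Properties (b) and (c).* By the chain rule, a partial derivative of $R$ of order $k$, where $1\le k\le\beta$, is a sum over partitions of the $k$ differentiations into blocks, each block involving a single coordinate. A partition into $b$ blocks of sizes $k_1,\dots,k_b$ contributes
$$(-1)^bb!\,R^{b+1}\prod_{l=1}^b\frac{\varphi^{(k_l)}(x_{j_l})}d\lesssim r^{1-k}\Big(\frac{r^2}d\Big)^b.$$
Since $b\ge1$ and $r^2\le d$, (A.3) shows that the $k$th partial derivatives of $h$ are $O_\beta(r^{1-k})$. This proves (b) and gives $\partial_i^2h=O_\beta(1/r)$. For $i\ne j$, only $b=2$ occurs in $\partial_i\partial_jR$, so $\partial_i\partial_jh=O_\beta(r/d)$. Summing over $j$ proves (c).

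*Property (d).* We have
$$R(x,z)-R(x^{(j)},z)=R(x,z)\,R(x^{(j)},z)\,\frac{\varphi(-x_j)-\varphi(x_j)}d.$$
Because $U(x^{(j)})=U(x)$, (A.6) gives
$$\sum_j|R(x,z)-R(x^{(j)},z)|^2\lesssim\frac{r^4}{d^2U(x)^4}\sum_j\frac{x_j^2}{(1+|x_j|/r)^2}\le\frac{r^4}{d\,U(x)^3}\le\frac{8r^4}d.$$
Minkowski's integral inequality in (A.3) now yields $\big(\sum_j(h(x)-h(x^{(j)}))^2\big)^{1/2}=O_\beta(\sqrt d)$, which is (d). □

## References

Akhavan A, Tsybakov AB (2025) Gradient-free stochastic optimization for additive models. arXiv:2503.02131.

Akhavan A, Chzhen E, Pontil M, Tsybakov AB (2024) Gradient-free optimization of highly smooth functions: Improved analysis and a new algorithm. *J. Machine Learn. Res.* 25(370):1–50.

Beals R, Buhrman H, Cleve R, Mosca M, de Wolf R (2001) Quantum lower bounds by polynomials. *J. ACM* 48(4):778–797.

Berahas AS, Cao L, Choromanski K, Scheinberg K (2022) A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Found. Comput. Math.* 22(2):507–560.

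Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press, Oxford, UK).

Cortez M, Eichhorn M, Yu CL (2022) Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552.

Donoho DL, Johnstone IM (1994) Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99(2):277–303.

Fabian V (1967) Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.* 38(1):191–200.

Griewank A, Toint PL (1982) On the unconstrained optimization of partially separable functions. Powell MJD, ed. *Nonlinear Optimization 1981* (Academic Press, London), 301–312.

Hoel PG, Levine A (1964) Optimal spacing and weighting in polynomial prediction. *Ann. Math. Statist.* 35(4):1553–1560.

Hu J, Fu MC (2024) Technical note—On the convergence rate of stochastic approximation for gradient-based stochastic optimization. *Oper. Res.*, https://doi.org/10.1287/opre.2023.0055.

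Kiefer J, Wolfowitz J (1952) Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* 23(3):462–466.

Kothari R, O'Donnell R (2022) Mean estimation when you have the source code; or, quantum Monte Carlo methods. arXiv:2208.07544.

Lam H, Li H, Zhang X (2021) Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. *Oper. Res. Lett.* 49(1):40–47.

Nisan N, Szegedy M (1994) On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4(4):301–313.

Scheinberg K (2022) Finite difference gradient approximation: To randomize or not? *INFORMS J. Comput.* 34(5):2384–2388.

Shamir O (2013) On the complexity of bandit and derivative-free stochastic convex optimization. *Proc. Machine Learn. Res.* 30:3–24.

Spall JC (1992) Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 37(3):332–341.

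Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer, New York).

Yu Q, Wang Y, Huang B, Lei Q, Lee JD (2024) Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: Minimax sample complexity. arXiv:2406.19617.

Zhang H, Wu W, Zhang C, Li Y, Zheng C, Fang C, Li H, Lin Z (2026) Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.
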